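# SQUARE-ROOT REGRET FOR POLICY SEARCH IN INFINITE-DIMENSIONAL KERNEL MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel models extend reinforcement learning to continuous states and actions, but their known regret bounds depend on the spectrum of the kernel and can grow much faster than $\sqrt T$. We show that this loss disappears when the learner competes with a given policy class $\Pi$. For every bounded kernel we obtain regret $\tilde O(BH^{3/2}\sqrt{CT\log|\Pi|})$. Here $T$ is the number of steps, $H$ the horizon, $B$ the kernel norm of the transitions, and $C$ the coverability of $\Pi$. With $A$ actions, or action densities bounded by $A$, one can always take $C=2A^2B^2$. No dimension, eigenvalue condition or information gain appears. The result extends to function classes with Rademacher rate $n^{-1/2}$, and it can fail at every slower polynomial rate. For transitions generated by a square-integrable core, we improve the leading term to $\tilde O(H\sqrt{CT\log|\Pi|})$, and we prove a matching lower bound for stage-dependent transitions.

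## 1 INTRODUCTION

In episodic reinforcement learning (RL), an agent acts in an unknown Markov decision process (MDP) for $N$ episodes of length $H$. It is judged by its regret after $T=NH$ steps. In tabular and linear MDPs the regret grows like $\sqrt T$, times a polynomial in the number of states or features (Azar et al., 2017; Jin et al., 2020). Kernel MDPs replace the features by a reproducing kernel Hilbert space (RKHS). The number of features then becomes an information gain, which can grow polynomially in $T$.

Anonymous (n.d.) aims for regret $\tilde O(H\sqrt T)$ in an infinite-dimensional model, with no dependence on dimension. That paper states such a bound under a regularity condition and asks whether the condition can be relaxed. There are two obstacles. The condition forces the RKHS to be finite-dimensional (Section 2.2). Moreover, $\sqrt T$ regret against all policies is impossible already for Sobolev kernels (Scarlett et al., 2017; Hu & Simchi-Levi, 2026).

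These lower bounds use a set of candidate optimal policies that grows with $T$. They leave open whether infinite-dimensional *dynamics* are themselves an obstacle to $\sqrt T$ regret. We prove that they are not. We fix a policy class $\Pi$ and compete with its best member. When $\Pi$ contains an optimal policy, this is the usual regret.

Learning the dynamics first would be too slow, since regression over an RKHS ball has worst-case error of order $n^{-1/4}$. We instead carry a weighted sample through the episode. At each stage we reweight the observed transitions to match the current sample within a small ball in the RKHS. Mass that is hard to match is discarded. The discarded mass certifies the accuracy of the estimate and tells the learner which policies to play next.

**Contributions.**

- **Model.** We allow any bounded kernel on arbitrary state and action spaces. More generally, we allow any function class with a root-$n$ Rademacher bound.
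- **Method.** We give a policy evaluator that has root-$n$ error and polynomial horizon dependence, and that abstains when its data are insufficient. Exploration uses only policies that may still be the best.
- **Theory.** We prove dimension-free $\sqrt T$ regret (Theorem 1). In the model of Anonymous (n.d.), we obtain the leading term $H\sqrt T$ against $\Pi$ without the regularity condition (Theorem 2 and Corollary 1). Theorem 3 gives lower bounds.

### 1.1 Related Literature

Regret bounds for kernel MDPs in terms of effective dimension or information gain appear in Yang & Wang (2020) and Yang et al. (2020); see also Vakili (2024). Hu & Simchi-Levi (2026) determine the minimax exponent for Sobolev kernels against the unrestricted optimum. It exceeds $1/2$ and depends on the dimensions. Xie et al. (2023) introduced coverability. Their regret bound involves the entropy of a value function class, which for an RKHS ball can be polynomial in $T$.

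For a general policy class, importance sampling gives root-$n$ error at a cost exponential in $H$ (Kearns et al., 1999). Exponential lower bounds persist under low rank or bounded coverability when no representation is given (Sekhari et al., 2021; Jia et al., 2023; Krishnamurthy et al., 2025). We know of no earlier $\sqrt T$ bound that is polynomial in $H$ and holds for all bounded kernels.

Our estimators build on balancing weights, which give root-$n$ error in one-step problems (Kallus, 2020; Hirshberg & Wager, 2021). The closest multistep methods are linear fitted Q-evaluation (Duan et al., 2020) and the recursive moment matching of Li & Jiang (2026). Both concern offline evaluation. Discarding mass is familiar from trimming (Crump et al., 2009) and unbalanced transport (Chizat et al., 2018). What we add is a rule under which the discarded mass pays for the errors passed to later stages. Our exploration scheme combines policy elimination (Dudík et al., 2011) with the reweighting argument of Clarkson (1995).

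## 2 BACKGROUND AND PROBLEM SET-UP

### 2.1 Problem Formulation

The state and action spaces $\mathcal S,\mathcal A$ are standard Borel, and $\mathcal Z=\mathcal S\times\mathcal A$. Episodes have length $H\ge2$ and start at $s_0$. The rewards $r_h:\mathcal Z\to[0,1]$ are known and otherwise arbitrary. The transitions $P_h$ are unknown and may depend on $h$.

Let $\Pi$ be a finite class of possibly randomized Markov policies. Under $\pi$, let $d_h^\pi$ be the law of $z_h=(s_h,a_h)$, and let $P_h^\pi$ be the transition kernel from $z_h$ to $z_{h+1}$.

For a signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$. The measure with density $f$ relative to $\sigma$ is $f\sigma$, and $\|\sigma\|_1$ is the total variation norm. The value of $\pi$ is $V^\pi=\sum_h d_h^\pi(r_h)$. The letter $c$ denotes absolute constants, and $\ell=\log(|\Pi|T)$.

**Definition 1.** If the learner plays $\pi_1,\dots,\pi_N$, its regret is
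$$\mathrm{Regret}_\Pi(T)=\mathbb E\sum_{j=1}^N\Big(\max_{\pi\in\Pi}V^\pi-V^{\pi_j}\Big).$$

**Definition 2** (Xie et al., 2023). The class $\Pi$ has coverability at most $C$ if, for each $h$, some measure of mass at most $C$ dominates every $d_h^\pi$ with $\pi\in\Pi$.

The learner is given such a $C$. Lemma 1 provides one.

### 2.2 MDP Model with a Reproducing Kernel

Let $K$ be a known measurable kernel on $\mathcal Z$ with $K(z,z)\le1$ and separable RKHS $\mathcal H$. Put $\Phi_z=K(\cdot,z)$.

**Assumption 1.** There is a known $B$ such that $\|P_hV\|_{\mathcal H}\le B$ for all $h$ and all measurable $V:\mathcal S\to[-1,1]$.

**Remark.** The model of Anonymous (n.d.) has transition density
$$P(s'\mid z)=\int K_1(z,x)M^*(x,s')\,dx, \tag{1}$$
with an unknown core $M^*$. Suppose $K_1$ is bounded. Rescale so that $K_1(z,z)\le1$ and both reference measures are probabilities. Then
$$PV(z)=\Big\langle K_1(z,\cdot),\int M^*(\cdot,s')V(s')\,ds'\Big\rangle_{L^2}.$$
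So Assumption 1 holds for $K(z,z')=\langle K_1(z,\cdot),K_1(z',\cdot)\rangle_{L^2}$ and any $B\ge\|M^*\|_{L^2}$.

The regularity condition of that paper (its Assumption 2) also requires the kernel integral operators to be bounded below in $L^2$ on their RKHSs. These operators are Hilbert–Schmidt, and a compact operator can be bounded below only on a finite-dimensional subspace. We make no such assumption.

### 2.3 Generalization to Other Function Classes

Our first theorem needs only the following condition. Here $\omega_i$ are independent uniform signs.

**Assumption 2.** A known convex symmetric class $\mathcal F$ contains $P_hV$ whenever $|V|\le1$. For all $n$, all $z_1,\dots,z_n$ and all $w\in\mathbb R^n$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\omega_iw_if(z_i)\le B\|w\|_2 .$$

We take the restrictions of $\mathcal F$ to finite sets to be closed, and all suprema to be measurable. Note that $|f|\le B$ for $f\in\mathcal F$, and that $B\ge1$ because $1\in\mathcal F$.

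Assumption 1 implies Assumption 2, with $\mathcal F$ the ball of radius $B$ in $\mathcal H$. Assumption 2 also covers $\ell_1$-bounded linear MDPs (Golowich et al., 2024). With $d$ features bounded by one and coefficient norm $k$, it holds with $B=k\sqrt{2\log 2d}$.

Write $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sigma(f)|$. Since $P_h^\pi g\in\mathcal F$ whenever $|g|\le1$,
$$\|\sigma P_h^\pi\|_1\le\|\sigma\|_{\mathcal F}. \tag{2}$$

**Lemma 1.** *Let Assumption 2 hold. Suppose there are probability kernels $u_h$ with $\pi_h(\cdot\mid s)\le A\,u_h(\cdot\mid s)$ for all $\pi\in\Pi$, $h$ and $s$. Then one can take $C=2A^2B^2$.*

The hypothesis holds for all policies when there are $A$ actions. For continuous actions it is a bound on action densities. The proof, in Appendix A, adapts the Gaussian argument for the little Grothendieck theorem (see Pisier, 2012).

## 3 RL EXPLORATION IN RKHS

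### 3.1 Estimating the Value of a Policy

**Definition 3.** An *evaluator* receives a distribution $p$ on $\Pi$ and plays $n$ episodes with policies drawn independently from $p$. For each $\pi$ with $p(\pi)>0$, it reports a number or abstains. It has *accuracy* $\varepsilon(n)$ if, for every $p$:

- **(E1)** For each $\pi$, the probability of reporting a number farther than $\varepsilon(n)$ from $V^\pi$ is at most $1/256$.
- **(E2)** $\sum_\pi p(\pi)\,\mathbb P(\text{abstain on }\pi)\le1/16$.

Let $x_{h,i}=(s_{h,i},a_{h,i})$ be the pair observed at stage $h$ of episode $i$. To evaluate $\pi$, draw $a'_{h,i}\sim\pi_h(\cdot\mid s_{h,i})$ independently and put $y_{h,i}=(s_{h,i},a'_{h,i})$. These actions are never played. Starting from $v_{0,i}=1/n$, we represent $d_h^\pi$ by
$$L_h=\sum_i v_{h-1,i}\,\delta_{y_{h,i}}.$$

To advance one stage, we must move this mass to the points $x_{h,i}$, whose successors were observed. We may discard a fraction $\theta_i$ of the mass at $y_{h,i}$. The remaining imbalance is
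$$D_h=\sum_i(1-\theta_i)v_{h-1,i}\,\delta_{y_{h,i}}-\sum_i v_{h,i}\,\delta_{x_{h,i}}.$$
We choose $\theta\in[0,1]^n$ and $v_h\in[0,\infty)^n$ to minimize
$$\frac12\sum_i v_{h-1,i}\theta_i^2+\frac{\|v_h\|_2^2}{2\alpha}+4\|D_h\|_{\mathcal F}. \tag{3}$$
For an RKHS ball, this is a second-order cone program determined by the Gram matrix.

> **Algorithm 1: Balancing with Discards**
>
> 1. Set $\alpha=B^{-1}\sqrt{C/n}$ and $\tau=16c_1BH\sqrt{C/n}$, where $c_1\ge1$ is the absolute constant in Appendix B.
> 2. For $h=1,\dots,H-1$, solve (3) and record the discarded mass $\Delta_h=\sum_i v_{h-1,i}\theta_i$.
> 3. If $\Delta:=\sum_h\Delta_h\le\tau$, report $\hat V=\sum_{h=1}^H L_h(r_h)$. Otherwise abstain.

**Proposition 1.** *Under Assumption 2, Algorithm 1 has accuracy $cBH^2\sqrt{C/n}$.*

### 3.2 Exploring Where the Evaluator Abstains

One batch evaluates most policies under $p$. To reach all of them, we shift $p$ toward the policies with the fewest reports.

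> **Algorithm 2: Elimination with Reweighting**
>
> Set $m=\lceil\log_2(2|\Pi|N^2)\rceil$ and $\Pi_1=\Pi$. For phases $j=1,2,\dots$, until $N$ episodes have been played:
>
> 1. Set $k(\pi)=0$ for $\pi\in\Pi_j$.
> 2. Repeat $m$ times: run the evaluator on $2^j$ new episodes with $p(\pi)\propto16^{-k(\pi)}$ on $\Pi_j$, and increase $k(\pi)$ by one for each $\pi$ that receives a report.
> 3. Let $\bar V(\pi)$ be the median of this phase's reports for $\pi$, or $0$ if there are none.
> 4. Set $\Pi_{j+1}=\{\pi\in\Pi_j:\bar V(\pi)\ge\max_{\Pi_j}\bar V-2\varepsilon(2^j)\}$.

**Proposition 2.** *Suppose the evaluator has accuracy $a/\sqrt n+b/n$ for even $n\le N$, where $a\ge H$ and $b\ge0$. Then Algorithm 2 has regret at most $c(a\sqrt{N\ell}+b\,\ell\log T)$.*

### 3.3 Regret Bounds

Propositions 1 and 2, proved in Appendices B and C, give the main result.

**Theorem 1.** *Under Assumption 2, and in particular under Assumption 1 for any bounded kernel, Algorithms 1 and 2 achieve*
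$$\mathrm{Regret}_\Pi(T)\le c\,BH^{3/2}\sqrt{CT\log(|\Pi|T)}.$$
*In the setting of Lemma 1, the regret is at most $c\,AB^2H^{3/2}\sqrt{T\log(|\Pi|T)}$.*

**Remark.** Infinite classes can be discretized. Changing each action distribution by at most $1/(HT)$ in total variation changes the value by $O(1/N)$. For a bounded Lipschitz family with $k$ parameters, $\log|\Pi|$ therefore becomes $O(k\log T)$.

**Proof sketch.** Without discards, an error in $L_h$ may force an imbalance of the same order, which the next transition may multiply by $B$. This leads to a bound exponential in $H$. Program (3) prevents the amplification in two steps.

(a) Its optimality conditions bound both the imbalance and the variance by the discarded mass.

(b) Discarded mass is either genuine or spurious. Little genuine mass is discarded if the data cover $\pi$. Spurious mass can be discarded only once, and by (a) each unit discarded creates at most a quarter unit of new spurious mass.

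### 3.4 The Optimal Leading Term

Let $\dim_K(t)$ be the least dimension of a subspace of $\mathcal H$ that is within distance $t$ of every $\Phi_z$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 with the evaluator of Appendix D achieves*
$$\mathrm{Regret}_\Pi(T)\le cH\sqrt{CT\ell}+cB^4H^5\dim_K(t)\,\ell\log^2T,\qquad t=\frac1{cB^3H^2\sqrt{\log T}}.$$

Given $C$, the leading term depends on neither the kernel nor $B$. The features must be approximated only at a scale that shrinks logarithmically in $T$. In model (1), such an approximation always exists.

**Corollary 1.** *In model (1), normalized as in Section 2.2, with any bounded kernel $K_1$ and $\|M^*\|_{L^2}\le B$,*
$$\mathrm{Regret}_\Pi(T)\le cH\sqrt{CT\ell}+cB^{10}H^9\,\ell\log^3T.$$
*If the action densities are bounded by $A$, one can take $C=AB$.*

*Proof.* The inclusion of the RKHS of $K_1$ into $L^2$ has squared Hilbert–Schmidt norm $\int K_1(x,x)\,dx\le1$. Its $k$-th singular value is thus at most $k^{-1/2}$. The features of $K$ are images of vectors of norm at most one under this inclusion, so $\dim_K(t)\le t^{-2}$.

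For the last claim, Cauchy–Schwarz gives $P(s'\mid z)\le\|M^*(\cdot,s')\|_{L^2}$, and the right side has integral at most $B$. ∎

## 4 LOWER BOUNDS

**Theorem 3.**

*(a) Let $J=(\lfloor H/2\rfloor-1)(A-1)\ge64$, let $k\ge1$, and let $N\ge Jk^2$. There are a kernel, a class $\Pi$ of size $J^k$, and a family of finite MDPs with $A$ actions, $B=5$ and $C=A+2$, on which every algorithm has worst-case regret at least*
$$c^{-1}H\sqrt{CT\log|\Pi|/\log J}.$$

*(b) Fix $\beta\in(0,1/2)$ and let $N$ be large. There are a convex symmetric class $\mathcal F$, a class $\Pi$ with $|\Pi|\le N$, and a family of MDPs with $H=4$ and $C=3$, with the following properties. The class $\mathcal F$ contains every $P_hV$ with $|V|\le1$, and*
$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\omega_if(z_i)\le cn^{-\beta}$$
*for all $n$ and $z_1,\dots,z_n$. Every algorithm has worst-case regret at least $c^{-1}N^{(2-\beta)/3}$.*

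By (a), the leading term of Theorem 2 is optimal up to logarithms. Since $(2-\beta)/3>1/2$, part (b) shows that the root-$n$ rate in Assumption 2 cannot be replaced by a slower power. The proofs are in Appendix E.

## 5 SUMMARY

Infinite-dimensional dynamics are compatible with $\sqrt T$ regret. Against a policy class, this rate holds for every bounded kernel, with polynomial constants that involve no dimension. In the transition-core model, the leading term $H\sqrt T$ holds without a regularity condition.

Three questions remain open. For arbitrary kernels, Theorem 1 is a factor $B\sqrt H$ above the lower bound. That lower bound uses stage-dependent transitions, so a better power of $H$ may be possible for stationary ones. Finally, the running time is linear in $|\Pi|$, and we do not give an oracle-efficient version.

## REFERENCES

Anonymous. Exploring the state and action space in reinforcement learning with infinite-dimensional confidence balls. Manuscript under double-blind review, n.d.

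M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Mathematics of Computation*, 2018.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

R. Crump, V. J. Hotz, G. Imbens, and O. Mitnik. Dealing with limited overlap in estimation of average treatment effects. *Biometrika*, 2009.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.

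N. Golowich, A. Moitra, and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*, 2024.

D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

N. Kallus. Generalized optimal matching methods for causal inference. *JMLR*, 2020.

M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

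M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 2017.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 2012.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

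L. Yang and M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. I. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.

## A PROOF OF LEMMA 1

Let $g_h$ be the least measure dominating all $d_h^\pi$, and let $C_h$ be its mass. Then $C_1\le A$.

Each density $dd_h^\pi/dg_h$ takes values in $[0,1]$ and has integral one. Its norm in $L^2(g_h)$ is therefore at most one. Let $e_1,\dots,e_k$ be an orthonormal basis of the span of these densities, and put $\sigma_j=(e_jg_h)P_h$.

Under any $\pi\in\Pi$, the law of $s_{h+1}$ is $\sum_jb_j\sigma_j$ for some $b$ with $\|b\|_2\le1$. By Cauchy–Schwarz it is dominated by $\bar\sigma=(\sum_j\sigma_j^2)^{1/2}$, defined through densities with respect to $g_hP_h$.

Let $W$ be the isonormal Gaussian process on $L^2(g_h)$. Then
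$$\sqrt{2/\pi}\,\|\bar\sigma\|_1=\mathbb E\Big\|\sum_jW(e_j)\sigma_j\Big\|_1\le\mathbb E\sup_{f\in\mathcal F}\sum_jW(e_j)\langle e_j,f\rangle_{L^2(g_h)} .$$
The last sum is the conditional expectation of $W(f)$ given $W(e_1),\dots,W(e_k)$. By Jensen's inequality, the right side is at most the supremum of $\mathbb E\max_{f\in\mathcal F_0}W(f)$ over finite sets $\mathcal F_0\subset\mathcal F$.

Draw $z_i$ independently from $g_h/C_h$. On $\mathcal F_0$, the process $\sqrt{C_h/n}\sum_{i\le n}\omega_if(z_i)$ converges in law to $W$ and has bounded second moments. Assumption 2 thus gives $\mathbb E\max_{\mathcal F_0}W\le B\sqrt{C_h}$.

Hence $C_{h+1}\le A\|\bar\sigma\|_1\le\sqrt2\,AB\sqrt{C_h}$. Induction gives $C_h\le2A^2B^2$. ∎

## B PROOF OF PROPOSITION 1

### B.1 Preliminaries

Fix $p$ and $\pi$ with $p(\pi)>0$, and write $d_h=d_h^\pi$. For each $h$, the points $x_{h,i}$ are independent with law $\rho_h=\sum_{\pi'}p(\pi')d_h^{\pi'}$. Put
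$$\chi_h=\int\Big(\frac{dd_h}{d\rho_h}\Big)^2d\rho_h,\qquad\chi=\sum_{h=1}^H\chi_h\ge1 .$$
Bound one factor of the square by its maximum over policies. The other factor averages to one under $p$. Therefore
$$\mathbb E_{\pi\sim p}\,\chi\le HC. \tag{4}$$

Reveal the episodes and the simulated actions stage by stage. The weights $v_h$ are determined by stages $1,\dots,h$. Given these stages, the points $y_{h+1,i}$ are independent with laws $P_h^\pi(x_{h,i},\cdot)$. Define
$$\mu_1=d_1,\qquad\mu_{h+1}=\sum_iv_{h,i}P_h^\pi(x_{h,i},\cdot),\qquad\xi_h=L_h-\mu_h .$$
Given the earlier stages, $\xi_h$ is a sum of independent centered terms.

For fixed functions $Q_h:\mathcal Z\to[0,R]$ and any $\varsigma>0$,
$$\mathbb P\Big(\Big|\sum_{h=1}^H\xi_h(Q_h)\Big|>24R\varsigma,\ \ \sum_{h=0}^{H-1}\|v_h\|_2^2\le\varsigma^2\Big)\le\frac1{576}. \tag{5}$$
To see this, keep the $h$-th term only when $\sum_{j<h}\|v_j\|_2^2\le\varsigma^2$. This condition is predictable. The resulting martingale has variance at most $R^2\varsigma^2$, and Chebyshev's inequality applies. The argument also allows signed weights.

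Let $\operatorname{clip}$ be the projection onto $[0,1]$. Let $\mathcal U$ consist of the functions $\operatorname{clip}(4f)$ and $1-\operatorname{clip}(4f)$ for $f\in\mathcal F$, together with all $f\in\mathcal F$ satisfying $|f|\le1$. Put $\mathcal G=\{uu':u,u'\in\mathcal U\}$. It contains $\mathcal U$.

By the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), coordinatewise 1-Lipschitz maps fixing zero increase an expected absolute Rademacher supremum by at most a factor of two. Apply it to $\operatorname{clip}$, and then to the squares in $4uu'=(u+u')^2-(u-u')^2$, whose arguments lie in $[-2,2]$. This gives
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\omega_iw_ig(z_i)\Big|\le cB\|w\|_2.$$

Define the ideal weights and their error by
$$v^*_{h,i}=\frac1n\frac{dd_h}{d\rho_h}(x_{h,i}),\qquad \xi_h^*=d_h-\sum_iv^*_{h,i}\delta_{x_{h,i}}.$$
Then $\mathbb E\|v_h^*\|_2^2=\chi_h/n$, and symmetrization gives
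$$\mathbb E\|\xi_h\|_{\mathcal G}\le cB\,\mathbb E\|v_{h-1}\|_2,\qquad\mathbb E\|\xi_h^*\|_{\mathcal G}\le cB\sqrt{\chi_h/n}. \tag{6}$$

### B.2 Optimality conditions

In (3), write $4\|D_h\|_{\mathcal F}=\max_{f\in4\mathcal F}D_h(f)$. The resulting objective is convex in $(\theta,v_h)$ and coercive in $v_h$. It is affine in the values of $f$, which range over a compact convex set. So the minimizer is part of a saddle point with some $f_h\in4\mathcal F$.

Minimizing coordinatewise gives $v_{h,i}=\alpha f_h(x_{h,i})_+$. It also gives $\theta_i=\operatorname{clip}f_h(y_{h,i})$ whenever $v_{h-1,i}>0$. Put $\theta_h=\operatorname{clip}\circ f_h$, so that $\Delta_h=L_h(\theta_h)$.

We have $(1-\theta_h)f_h\le\theta_h$ pointwise, and $v_{h,i}f_h(x_{h,i})=v_{h,i}^2/\alpha$. Since $4\|D_h\|_{\mathcal F}=D_h(f_h)$, it follows that
$$4\|D_h\|_{\mathcal F}+\|v_h\|_2^2/\alpha\le\Delta_h. \tag{7}$$

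### B.3 The discarded mass is small

Let $o_h=(\mu_h-d_h)_+$ be the spurious mass, so $o_1=0$. Since $\theta_h\in\mathcal G$,
$$\Delta_h\le d_h(\theta_h)+o_h(\theta_h)+\|\xi_h\|_{\mathcal G}. \tag{8}$$

For the first term, use $\theta_h(x_{h,i})\le v_{h,i}/\alpha$, then $ab\le a^2+b^2/4$, and then (7):
$$d_h(\theta_h)\le\frac{\langle v_h^*,v_h\rangle}{\alpha}+\|\xi_h^*\|_{\mathcal G}\le\frac{\|v_h^*\|_2^2}{\alpha}+\frac{\Delta_h}4+\|\xi_h^*\|_{\mathcal G}. \tag{9}$$

For the second term, the definition of $D_h$ gives
$$\mu_{h+1}=\big[(1-\theta_h)\mu_h+(1-\theta_h)\xi_h-D_h\big]P_h^\pi .$$
We bound the three parts separately.

- We have $(1-\theta_h)\mu_h\le d_h+(1-\theta_h)o_h$, and $d_hP_h^\pi=d_{h+1}$.
- If $|g|\le1$, then $(1-\theta_h)P_h^\pi g\in\mathcal G$. Hence $\|[(1-\theta_h)\xi_h]P_h^\pi\|_1\le\|\xi_h\|_{\mathcal G}$.
- By (2) and (7), $\|D_hP_h^\pi\|_1\le\Delta_h/4$.

It follows that
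$$\|o_{h+1}\|_1\le\|o_h\|_1-o_h(\theta_h)+\|\xi_h\|_{\mathcal G}+\Delta_h/4 .$$
Summing over $h<H$ gives $\sum_ho_h(\theta_h)\le\sum_h\|\xi_h\|_{\mathcal G}+\Delta/4$. Together with (8) and (9), this yields
$$\frac\Delta2\le\sum_{h<H}\Big(\frac{\|v_h^*\|_2^2}{\alpha}+\|\xi_h^*\|_{\mathcal G}+2\|\xi_h\|_{\mathcal G}\Big).$$

By (7), $\sum_{h=0}^{H-1}\|v_h\|_2^2\le1/n+\alpha\Delta$. Take expectations and use (6) and Cauchy–Schwarz:
$$\mathbb E\Delta\le\frac{2\chi}{n\alpha}+cB\sqrt{H\chi/n}+cB\sqrt{H\alpha\,\mathbb E\Delta}.$$
The weights are bounded, so $\mathbb E\Delta$ is finite. The arithmetic–geometric mean inequality now gives
$$\mathbb E\Delta\le c\Big(\frac{\chi}{n\alpha}+B^2H\alpha\Big).$$
By (4) and the choice of $\alpha$, the average of the right side over $\pi\sim p$ is at most $c_1BH\sqrt{C/n}=\tau/16$, for an absolute constant $c_1\ge1$. Markov's inequality proves (E2).

### B.4 Reports are accurate

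Let $Q_h=r_h+P_h^\pi Q_{h+1}$, with $Q_{H+1}=0$. For $h<H$,
$$L_h(Q_h)=L_h(r_h)+(\theta_hL_h+D_h)(P_h^\pi Q_{h+1})+\mu_{h+1}(Q_{h+1}).$$
Since $V^\pi=\mu_1(Q_1)$, telescoping gives
$$V^\pi-\hat V=\sum_{h<H}(\theta_hL_h+D_h)(P_h^\pi Q_{h+1})-\sum_{h\le H}\xi_h(Q_h). \tag{10}$$

By (7), the first sum has absolute value at most $5H\Delta/4$. If a report is made, then $\Delta\le\tau$ and $\sum_h\|v_h\|_2^2\le1/n+\alpha\tau\le2\tau^2$. Apply (5) with $R=H$ and $\varsigma=\sqrt2\,\tau$. The probability of a report with error above $36H\tau$ is at most $1/576$. This proves (E1). ∎

## C PROOF OF PROPOSITION 2

Fix a phase. Let $\Gamma_i=\sum_{\pi\in\Pi_j}16^{-k(\pi)}$ after $i$ rounds. By (E2),
$$\mathbb E[\Gamma_{i+1}\mid\text{past}]\le\Big(\frac1{16}+\frac1{16}\Big)\Gamma_i.$$
Thus $\mathbb E\Gamma_m\le|\Pi|8^{-m}$. If some policy has at most $m/2$ reports, then $\Gamma_m\ge4^{-m}$. This has probability at most $|\Pi|2^{-m}$.

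Property (E1) holds in each round conditionally on the past. So a given policy receives at least $m/4$ inaccurate reports with probability at most $2^m256^{-m/4}=2^{-m}$.

Outside these events, every policy has a strict majority of accurate reports, and every median is accurate. A phase therefore fails with probability at most $2|\Pi|2^{-m}\le N^{-2}$. Over all phases, failures contribute at most $H$ to the regret.

If no phase fails, the best policy is never eliminated, and every policy in $\Pi_{j+1}$ is within $4\varepsilon(2^j)$ of it. Phase $j+1$ then costs at most $8m(a2^{j/2}+b)$. It is reached only if $m2^j\le N$. The first phase costs at most $H\min(2m,N)\le a\sqrt{2mN}$. Summing over phases and using $m\le c\ell$ proves the claim. ∎

## D PROOF OF THEOREM 2

We construct an evaluator that uses $2n$ episodes and has accuracy
$$cH^{3/2}\sqrt{C/n}+cB^4H^5\dim_K(t)\frac{\log T}{n}.$$
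The theorem then follows from Proposition 2.

### D.1 The evaluator

For a sufficiently large absolute constant $c_2$, set
$$\lambda=\frac1{B^2H},\qquad\kappa=\frac{c_2\log T}{\lambda},\qquad\eta=\frac1{6BH\sqrt\kappa},\qquad t=\frac{\eta\sqrt\lambda}2,$$
$$\varsigma=36\sqrt{HC/n},\qquad b_0=4H\dim_K(t)/\eta^2.$$

Use $n$ episodes as a pilot sample and $n$ as the main sample. For the main sample, let $\Lambda_h=\lambda I+\sum_i\Phi_{x_{h,i}}\otimes\Phi_{x_{h,i}}$. Let $\tilde\Lambda_h$ be the same operator for the pilot. Write $\Phi\sigma=\int\Phi_z\,\sigma(dz)$ and $\|\psi\|_M^2=\langle\psi,M\psi\rangle$.

Define $L_h$ as in Section 3.1, but now use the signed weights
$$v_{h,i}=\langle\Phi_{x_{h,i}},\Lambda_h^{-1}\psi_h\rangle,\qquad\psi_h=\Phi(1_{G_h}L_h),\qquad G_h=\{z:\|\Phi_z\|_{\tilde\Lambda_h^{-1}}\le\eta\}.$$
Put $u_0=n^{-1/2}$ and $u_h=\|\psi_h\|_{\Lambda_h^{-1}}$. Let
$$U^2=\sum_{h=0}^{H-1}u_h^2,\qquad\Delta=\sum_{h<H}L_h(G_h^c).$$
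Report $\hat V=\sum_hL_h(r_h)$ if $U\le\varsigma$ and $\Delta\le25\varsigma+64b_0/n$. Otherwise abstain.

The imbalance $D_h=1_{G_h}L_h-\sum_iv_{h,i}\delta_{x_{h,i}}$ satisfies $\Phi D_h=\lambda\Lambda_h^{-1}\psi_h$. Hence
$$\|v_h\|_2^2+\|\Phi D_h\|_{\mathcal H}^2/\lambda=u_h^2. \tag{11}$$
We use $\mu_h$ and $\xi_h$ as in Appendix B.1, with the pilot revealed first.

### D.2 Reports are accurate

Run $\pi$ and stop after the first stage $h<H$ with $z_h\notin G_h$. The occupancy measures of this stopped process are $\nu_1=d_1$ and $\nu_{h+1}=(1_{G_h}\nu_h)P_h^\pi$. It stops with probability $q=\sum_{h<H}\nu_h(G_h^c)$, and
$$0\le V^\pi-\sum_h\nu_h(r_h)\le Hq.$$

Let $g_h$ be functions determined by the pilot. Suppose that $Q_h=g_h+1_{G_h}P_h^\pi Q_{h+1}$ takes values in $[0,R]$, where $Q_{H+1}=0$. Telescoping as in (10) gives
$$\sum_h(\nu_h-L_h)(g_h)=\sum_{h<H}D_h(P_h^\pi Q_{h+1})-\sum_h\xi_h(Q_h).$$
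By (11), the first sum on the right is at most $RB\sqrt{\lambda H}\,U=RU$ in absolute value.

Apply (5) twice. First take $g_h=r_h$ and $R=H$. Then take $g_h=1_{G_h^c}$ for $h<H$, with $g_H=0$ and $R=1$. Outside an event of probability $2/576<1/256$, the inequality $U\le\varsigma$ implies
$$\Big|\hat V-\sum_h\nu_h(r_h)\Big|\le25H\varsigma,\qquad|\Delta-q|\le25\varsigma. \tag{12}$$
A report then has error at most $75H\varsigma+64Hb_0/n$. This is (E1) with the required accuracy.

### D.3 The stopping probability is small

Add an independent point $z\sim\rho_h$ to the $n$ pilot points. Let $\Lambda'=\tilde\Lambda_h+\Phi_z\otimes\Phi_z$. Call a point $x$ among these $n+1$ points *exposed* if $\|\Phi_x\|^2_{\Lambda'^{-1}}>\eta^2/2$. By the Sherman–Morrison formula, $z\notin G_h$ implies that $z$ is exposed.

Suppose $k$ points are exposed, and let $S$ be the sum of $\Phi_x\otimes\Phi_x$ over them. Since $\Lambda'\succeq S+\lambda I$,
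$$k\eta^2/2\le\operatorname{tr}\big(S(S+\lambda I)^{-1}\big)\le\dim_K(t)+kt^2/\lambda .$$
The second inequality holds because the eigenvalues of $S$ after the first $\dim_K(t)$ sum to at most $kt^2$. As $t^2/\lambda=\eta^2/4$, we get $k\le4\dim_K(t)/\eta^2$.

By exchangeability, $\mathbb E\rho_h(G_h^c)\le b_0/(Hn)$. Since $q\le\sum_hd_h(G_h^c)$, the mean of $q$ over the pilot and $\pi\sim p$ is at most $b_0/n$. So $q>64b_0/n$ has probability at most $1/64$.

### D.4 The weights are small

We use a standard consequence of the operator Bernstein inequality (Minsker, 2017). Let $S=\sum_{i\le n}\phi_i\otimes\phi_i$, where the $\phi_i$ are independent and identically distributed in the unit ball of a separable Hilbert space. If $\lambda'\ge c\log(2n/\zeta)$, then with probability at least $1-\zeta$,
$$\tfrac12(\mathbb ES+\lambda'I)\preceq S+\lambda'I\preceq\tfrac32(\mathbb ES+\lambda'I).$$

Apply this to both samples at each stage, with $\lambda'=(c_2/3)\log T\ge\lambda$. Let $\mathcal E_h$ be the event that $\tilde\Lambda_j\preceq\kappa\Lambda_j$ for all $j\le h$. Then $\mathbb P(\mathcal E_{H-1})\ge63/64$.

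Put $e_h=\mu_h-\nu_h$. Then $e_1=0$ and $e_{h+1}=[1_{G_h}(e_h+\xi_h)-D_h]P_h^\pi$. By (2), (11) and $\lambda\le1$,
$$\|e_h\|_1\le B\sum_{j=1}^{h-1}\big(\|\Phi(1_{G_j}\xi_j)\|_{\mathcal H}+u_j\big). \tag{13}$$

Define $v_h^*$ and $\xi_h^*$ as in Appendix B.1, with $1_{G_h}\nu_h\le d_h$ in place of $d_h$. Then
$$1_{G_h}L_h=\sum_iv_{h,i}^*\delta_{x_{h,i}}+\xi_h^*+1_{G_h}e_h+1_{G_h}\xi_h .$$
The embedding of the first term has $\Lambda_h^{-1}$-norm at most $\|v_h^*\|_2$. So on $\mathcal E_h$,
$$u_h\le\|v_h^*\|_2+\sqrt\kappa\Big(\|\Phi\xi_h^*\|_{\tilde\Lambda_h^{-1}}+\eta\|e_h\|_1+\|\Phi(1_{G_h}\xi_h)\|_{\tilde\Lambda_h^{-1}}\Big). \tag{14}$$

Let $U_h^2=\mathbb E[u_h^21_{\mathcal E_h}]$. The event $\mathcal E_{h-1}$ is determined before stage $h$, and variances of independent Hilbert-valued terms add. Therefore
$$\mathbb E\|v_h^*\|_2^2\le\chi_h/n,\qquad\mathbb E\|\Phi\xi_h^*\|^2_{\tilde\Lambda_h^{-1}}\le\eta^2\chi_h/n,$$
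$$\mathbb E\big[1_{\mathcal E_{h-1}}\|\Phi(1_{G_h}\xi_h)\|^2_{\mathcal H}\big]\le U_{h-1}^2,\qquad\mathbb E\big[1_{\mathcal E_{h-1}}\|\Phi(1_{G_h}\xi_h)\|^2_{\tilde\Lambda_h^{-1}}\big]\le\eta^2U_{h-1}^2 .$$

Apply Minkowski's inequality to (13) and (14). Since $3B\eta\sqrt\kappa=1/(2H)$,
$$U_h\le2\sqrt{\chi_h/n}+\frac1{2H}\sum_{j=0}^{h-1}U_j .$$
Take Euclidean norms over $h=0,\dots,H-1$, with $U_0=n^{-1/2}$. The last term contributes at most half the norm of the left side. Thus
$$\mathbb E[U^21_{\mathcal E_{H-1}}]\le\sum_hU_h^2\le4(1+4\chi)/n\le20\chi/n.$$
By (4) and Markov's inequality, $\mathcal E_{H-1}\cap\{U>\varsigma\}$ has probability at most $1/64$ when $\pi\sim p$.

If $U\le\varsigma$, $q\le64b_0/n$ and (12) all hold, a report is made. The abstention probability is therefore at most $3/64+1/256<1/16$. This proves (E2). ∎

## E PROOF OF THEOREM 3

Both parts divide $\mathcal Z$ into a few types and use the kernel
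$$K(z,z')=\tfrac12 1\{z,z'\text{ have the same type}\}+\tfrac12 1\{z=z'\}.$$
Suppose $f=f_1+f_2$, where $f_1$ depends only on the type. Then $\|f\|_{\mathcal H}^2\le2\|f_1\|_2^2+2\|f_2\|_2^2$, where the sums run over types and over points respectively.

We also use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12\pm\gamma))\le4\gamma^2$ for $0\le\gamma\le1/4$.

### E.1 Part (a)

We add random contexts to the waiting construction of Domingues et al. (2021). The states are $s_0$, $k$ contexts, and absorbing states $+$ and $-$. From $s_0$ the process moves to a uniform context.

At stages $2,\dots,\lfloor H/2\rfloor$, action $0$ redraws the context. Each other action is a *pull*, which moves to $+$ or $-$. There are $J$ stage–action pairs that pull. Each context $x$ has one special pair, which leads to $+$ with probability $1/2+\gamma$. All other pulls are fair.

At later stages, every action at a context redraws it. Rewards are paid only at these later stages. They equal $1$ at $+$, $0$ at $-$, and $1/2$ at contexts. Set
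$$n'=\lceil8N/k\rceil\le9N/k,\qquad\gamma=\tfrac1{100}\sqrt{J/n'}.$$

For each assignment of special pairs, $\Pi$ contains the policy that pulls exactly at those pairs and otherwise plays $0$. Thus $|\Pi|=J^k$. No context has probability above $1/k$ at any stage, so $C=A+2$ is valid.

Use five types: start, wait, pull, $+$ and $-$. Then $\|P_hV\|^2_{\mathcal H}\le2(5+4\gamma^2k)\le25$ for $|V|\le1$, because $N\ge Jk^2$.

Draw the special pairs independently and uniformly. The correct policy makes a special pull with probability at least $1-1/e$. We now bound the learner's expected number of special pulls.

Call a context *saturated* once it has been pulled $n'$ times. At most $k/8$ contexts are ever saturated. Special pulls at saturated contexts therefore contribute at most $N/8$ in expectation.

Next fix a context $x$ and the special pairs of all other contexts. Let $Z_j$ count the uses of pair $j$ among the first $n'$ pulls at $x$. Let $\mathbb P_j$ be the law when $j$ is special at $x$, and $\mathbb P_0$ the law when $x$ has no special pair. Stop the data at the $n'$-th pull at $x$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\gamma^2\mathbb E_0Z_j$. The inequalities of Pinsker and Jensen give
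$$\frac1J\sum_j\mathbb E_jZ_j\le n'\Big(\frac1J+\gamma\sqrt{2n'/J}\Big)\le0.03\,n'.$$

In total, the learner makes at most $N/8+0.27N<0.4N$ special pulls in expectation. Each special pull gains at least $\gamma H/2$ in expected reward, and nothing else affects the value. The regret is thus at least $0.1\gamma HN$. Since $J\ge AH/10$, this is at least $c^{-1}H\sqrt{AkT}$. Finally, $k=\log|\Pi|/\log J$. ∎

### E.2 Part (b)

We use hidden random labels, in the spirit of Sekhari et al. (2021) and Jia et al. (2023). Set
$$A=\lceil N^{(1-2\beta)/3}\rceil\ge4,\qquad\gamma=\sqrt{A^3/(128N)}\le N^{-\beta}/4 .$$
An instance consists of a pair $(a_*,b_*)\in[A]^2$ and signs $k_a(x)$ for $a\in[A]$ and $x\in[N]$. An episode runs as follows.

1. From $s_0$, the process enters an active state with probability $1/A$. Otherwise it enters an absorbing null state.
2. At the active state, action $a$ leads to $(x,y)\in[N]\times\{\pm1\}^A$, drawn uniformly subject to $y_a=k_a(x)$.
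3. At $(x,y)$, action $b$ leads to $+$ with probability $\frac12+\gamma\,y_{a_*}k_{a_*}(x)1\{b=b_*\}$, and otherwise to $-$. Both states are absorbing.
4. The reward is $1$ at $+$ and $0$ elsewhere.

The class $\Pi$ consists of the $A^2$ policies that play a fixed pair $(a,b)$ in steps 2 and 3, and a common action elsewhere. The best value in $\Pi$ is $(1/2+\gamma)/A$. The law in step 2 has density at most $2$ relative to the uniform law, so $C=3$ is valid.

**The function class.** Use six types: start, null, active, states $(x,y)$, $+$ and $-$. Let $\mathcal F$ be the sum of the radius-5 ball of $\mathcal H$ and the symmetric convex hull of the functions
$$((x,y),b)\mapsto2\gamma\,y_a\,k(x)\,1\{b=b'\},\qquad a,b'\in[A],\quad k\in\{\pm1\}^N,$$
extended by zero.

The functions $y_ak_a(x)$, for $a\in[A]$, are orthonormal under the uniform law. By Bessel's inequality, at the active state $PV$ is a constant plus a vector of Euclidean norm at most one. Hence $PV\in\mathcal F$ whenever $|V|\le1$.

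By the maximal inequality for finite classes, the Rademacher average of $\mathcal F$ on any $n$ points is at most
$$5n^{-1/2}+c\gamma\min\{1,\sqrt{N/n}\}\le5n^{-1/2}+c\gamma(N/n)^\beta\le cn^{-\beta}.$$

**The regret.** Draw the instance uniformly. Draw in advance which episodes are active and their values of $x$, since neither depends on the learner. Let $n_1$ be the number of active episodes. Let $n_2$ be the number of active episodes whose $x$ occurs more than once. Then
$$\mathbb En_1=N/A,\qquad\mathbb En_1^2\le2(N/A)^2,\qquad\mathbb En_2\le N/A^2.$$

Condition on these draws and on all signs at repeated values of $x$. At an unrepeated $x$, the observed $y$ is uniform, and the outcome is fair unless $(a,b)=(a_*,b_*)$. At a repeated $x$, the outcome is fair unless $b=b_*$. In both cases the law of $y$ is the same as in the model with $\gamma=0$.

The divergence from that model, averaged over $(a_*,b_*)$, is therefore at most
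$$I=4\gamma^2\Big(\frac{n_1}{A^2}+\frac{n_2}A\Big),\qquad\text{and}\qquad\mathbb EI\le\frac{8\gamma^2N}{A^3}=\frac1{16}.$$

Let $Z$ count the active episodes with $b=b_*$. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb EZ\le\mathbb E\Big[\frac{n_1}A+n_1\sqrt{I/2}\Big]\le\frac NA\Big(\frac1A+\frac14\Big)\le\frac N{2A}.$$
The learner's expected total reward is at most $N/(2A)+\gamma\,\mathbb EZ$. Its regret is thus at least
$$\frac{\gamma N}{2A}=\frac12\sqrt{\frac{AN}{128}}\ge c^{-1}N^{(2-\beta)/3}.\qquad∎$$
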